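\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,times}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}

\newcommand{\bk}{\mathbf{k}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\E}{\mathrm{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{\bf A Short Proof of Posterior Consistency for Bernstein Yett-Uniform
Priors at Copulas of Finite Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bernstein yett-uniform priors are nonparametric priors on smooth
$d$-dimensional copula densities. Kuschinski, Warr, and Jara showed that the
posterior distribution is Hellinger consistent when the marginals are known and
continuous, the prior on the degree has unbounded support and a light tail, and
the true copula density is positive, has finite entropy, and satisfies a local
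regularity condition. We give a short, self-contained proof, in which a
posterior draw and the true density are both compared with a histogram of the
data. It needs neither positivity nor the local condition, and it relaxes the
bound on the tail of the degree from $\exp(-cl^{d})$ to $\exp(-cl^{d/2})$. Their
support and weak consistency theorems follow from the same steps.
\end{abstract}

\section{Introduction}

By Sklar's theorem, a $d$-variate distribution function $H$ with continuous
marginals $F_1,\ldots,F_d$ can be written as
$$
H(\bx)=C(F_1(x_1),\ldots,F_d(x_d))
$$
for a unique copula $C$, that is, a distribution on $[0,1]^d$ with uniform
marginals. A nonparametric prior for $C$ has to respect these marginal
constraints, and its posterior should concentrate near the true copula as the
sample grows.

Priors on piecewise constant copula densities were developed by \cite{gp} and
\cite{kj}. Smooth alternatives can be built from the random Bernstein
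polynomials of \cite{petrone} and the Bernstein copulas of \cite{ss}; see, e.g.,
\cite{bp}. \cite{kwj}, referred to below as KWJ, apply Bernstein smoothing to a
random copula whose density is constant on the cells of a regular grid. They
establish the Hellinger and Kullback--Leibler support of this prior (their
Theorems 5 and 6) and weak posterior consistency (Theorem 7). These lead to their
main result, Hellinger consistency under a tail condition on the degree
(Theorem 8).

The established proofs of Hellinger consistency for Bernstein priors have three
parts \citep[see, e.g.,][]{pw,walker}. One verifies the Kullback--Leibler
condition of \cite{schwartz}, bounds the covering numbers of the Bernstein
densities of a given degree, and invokes a general consistency theorem. That
theorem rests on sieves and entropy \citep{bsw,ggr} or on martingales and sums of
square roots of prior probabilities \citep{walker}. For the first part, \cite{pw}
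and \cite{wg} use uniform approximation of a continuous true density. This does
not reach the unbounded densities of the Gaussian and Clayton copulas. Related
priors generated by positive linear operators are treated by \cite{bg}. Recently,
\cite{bw} used sieves selected by the posterior to remove prior tail conditions
for certain Gaussian mixtures.

We follow an older strategy of \cite{barron88,barron89}, who compared
distributions on partitions whose number of cells is proportional to the sample
size. Two observations make it very short for Bernstein copulas.
\begin{itemize}
\item[(1)] With positive prior probability, the random density lies above one
explicit function that is close to the truth and bounded away from zero.
Kullback--Leibler support then follows from dominated convergence, and the
denominator of the posterior is handled by one application of the strong law.
\item[(2)] The marginal constraints turn the natural bound on the $L_1$ norm of a
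partial derivative into a binomial moment that does not involve the weights. As a
result, every Bernstein copula density of degree $k$ is close to its histogram on
a grid with a large multiple of $\sqrt{k}$ cells per side.
\end{itemize}
Given these facts, Hoeffding's inequality shows that the histogram of the data is
close to the truth and also to a posterior draw, and the triangle inequality
finishes the proof. No covering of the model is constructed, and no general
consistency theorem or result of KWJ is used. The same argument, with a sample
mean in place of the histogram, gives weak consistency. The proofs of KWJ are in
a supplement that we were unable to consult, so we compare our statements with
theirs and our method with the published proofs described above.

Section~\ref{sec2} states two approximation properties of Bernstein copulas.
Section~\ref{sec3} defines the prior and states the support and consistency
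theorems. Section~\ref{sec4} contains some closing comments. All proofs are given
in the appendices.

\section{Bernstein copulas and histograms}\label{sec2}

\subsection{Yett-uniform copulas and their Bernstein densities}

For $1\le r\le k$, let $\beta_{r,k}$ be the beta density with parameters $r$ and
$k-r+1$. If $S\sim\mathrm{Binomial}(k-1,t)$, then
\begin{equation}\label{binom}
\beta_{r,k}(t)=k\Pr(S=r-1)
\qquad\mbox{and}\qquad
\E|S-(k-1)t|\le\sqrt{kt(1-t)},
\end{equation}
where the inequality follows from $\mathrm{var}(S)=(k-1)t(1-t)$.

Fix $d\ge2$. For a degree $\bk\in\mathbb{N}^d$ and an index $\bnu$ with
$1\le\nu_j\le k_j$, set
$$
Q_{\bnu}=\prod_{j=1}^d\left(\frac{\nu_j-1}{k_j},\frac{\nu_j}{k_j}\right],
\qquad
\beta_{\bnu}(\bz)=\prod_{j=1}^d\beta_{\nu_j,k_j}(z_j).
$$
A \emph{yett-uniform copula} of degree $\bk$ is a copula with constant density on
each cell $Q_{\bnu}$. It is determined by its array $W=(W_{\bnu})$ of cell
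probabilities, which ranges over the polytope
$$
\mathcal{W}_{\bk}=\Big\{W\ge0:\ \sum_{\bnu:\,\nu_j=r}W_{\bnu}=\frac1{k_j}
\ \mbox{ for all } 1\le j\le d,\ 1\le r\le k_j\Big\}.
$$
The associated \emph{Bernstein copula density} is
$b_W=\sum_{\bnu}W_{\bnu}\beta_{\bnu}$. By (\ref{binom}),
$k^{-1}\sum_r\beta_{r,k}=1$. Hence $b_W$ has uniform marginals, and the constant
array $W_{\bnu}=1/(k_1\cdots k_d)$ gives $b_W=1$.

\subsection{Approximation properties}

For $g\in L_1([0,1]^d)$, let
$$
T_{\bk}g=\sum_{\bnu}\Big(\int_{Q_{\bnu}}g\Big)\beta_{\bnu},
$$
and let $A_mg$ be the function obtained by averaging $g$ over each of the $m^d$
cells of the regular grid of mesh $1/m$. The map $T_{\bk}$ is the Kantorovich
operator. The first proposition is classical \citep[see][for $d=1$]{lorentz}, and
its proof is included for completeness.

\begin{proposition}\label{approx}
For every $g\in L_1([0,1]^d)$, $\|T_{\bk}g-g\|_1\to0$ as $\min_jk_j\to\infty$,
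and $\|A_mg-g\|_1\to0$ as $m\to\infty$.
\end{proposition}

The second proposition bounds the averaging error uniformly over the weights.
That Bernstein mixtures have a coarser resolution than their degree suggests is
also the idea behind the coarsened priors of \cite{kv}.

\begin{proposition}\label{bias}
For every $\bk\in\mathbb{N}^d$, $W\in\mathcal{W}_{\bk}$, and $m\in\mathbb{N}$,
$$
\|b_W-A_mb_W\|_1\le\frac{\pi}{m}\sum_{j=1}^d\sqrt{k_j}.
$$
\end{proposition}

\section{Bernstein yett-uniform priors}\label{sec3}

\subsection{Definition and assumptions}

Let $\Pi$ be the law of $(\bk,W)$ under the hierarchical model $\bk\sim p$ and
$W\mid\bk\sim\mu_{\bk}$, where $\mu_{\bk}$ is a probability measure on
$\mathcal{W}_{\bk}$. Write $b=b_W$ for the resulting random copula density. We
make two assumptions.
\begin{itemize}
\item[(A1)] Each $\mu_{\bk}$ gives positive mass to every nonempty relatively open
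subset of $\mathcal{W}_{\bk}$.
\item[(A2)] For every $l$, there is a $\bk$ with $\min_jk_j>l$ and $p(\bk)>0$.
\end{itemize}
In the Bernstein yett-uniform process of KWJ, $\mu_{\bk}$ has a density on
$\mathcal{W}_{\bk}$ proportional to $\exp\{-\alpha\mathcal{D}(G,G_0)/2\}$, with
respect to Lebesgue measure on its affine hull. Here $G$ is the yett-uniform
copula with weights $W$, $G_0$ is a centering copula, and $\mathcal{D}$ is a
finite discrepancy. This density is positive, so (A1) holds. Assumption (A2) is
their condition on the support of the degree.

\subsection{The support of the prior}

We write $\mathcal{H}$ for the Hellinger distance, which satisfies
$$
\mathcal{H}^2(h,b)=\int(\sqrt h-\sqrt b)^2\le\|h-b\|_1,
$$
and $\mathcal{KL}(h\|b)=\int h\log(h/b)$ for the Kullback--Leibler divergence. A
copula density $h$ has \emph{finite entropy} if $\int h\log h<\infty$, with
$0\log0=0$. Since $t\log t\ge-1/e$, this means that $h\log h$ is integrable.

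Everything we need about prior mass near $h$ is contained in the next proposition.
Passing to a function bounded away from zero is a standard device
\citep[see, e.g.,][]{wg}. We do so by mixing with the independence copula, which
preserves the marginals.

\begin{proposition}\label{minorant}
Assume (A1) and (A2). For every copula density $h$ and every $\epsilon>0$, there
is a strictly positive continuous function $q$ on $[0,1]^d$ such that
$$
\Pi(b\ge q\mbox{ on }[0,1]^d)>0
\qquad\mbox{and}\qquad
\|h-q\|_1<\epsilon.
$$
If $h$ has finite entropy, $q$ can be chosen so that, in addition,
$\int h\log(h/q)<\epsilon$.
\end{proposition}

\begin{theorem}\label{support}
Assume (A1) and (A2), and let $h$ be a copula density. Then, for every
$\epsilon>0$,
\begin{itemize}
\item[(i)] $\Pi(\mathcal{H}(h,b)<\epsilon)>0$, and
\item[(ii)] $\Pi(\mathcal{KL}(h\|b)<\epsilon)>0$ if and only if $h$ has finite
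entropy.
\end{itemize}
\end{theorem}

\subsection{The consistency of the posterior distribution}

Let $\bx_1,\bx_2,\ldots$ be i.i.d., with known continuous marginals
$F_1,\ldots,F_d$ and copula density $h$. The vectors
$U_i=(F_1(x_{i1}),\ldots,F_d(x_{id}))$ are then i.i.d.\ with density $h$, and the
posterior distribution $\Pi_n$ is given by
$d\Pi_n\propto\prod_{i=1}^nb(U_i)\,d\Pi$.

For a density $g$, let $P_g$ be the law under which the $U_i$ are i.i.d.\ from
$g$. Let $\mathbb{P}$ be the joint law under which $(\bk,W)\sim\Pi$ and, given
$(\bk,W)$, the $U_i$ are i.i.d.\ from $b$. If an event $E_n$ depends on
$(\bk,W,U_1,\ldots,U_n)$, then $\Pi_n(E_n)$ denotes its posterior probability with
the data held at their observed values. The following form of the argument of
\cite{schwartz} and \cite{barron88} lets us compute as if the data came from the
model.

\begin{proposition}\label{transfer}
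Assume (A1) and (A2), and let $h$ be a copula density of finite entropy. If
$\mathbb{P}(E_n)\le e^{-an}$ for some $a>0$ and all large $n$, then
$\Pi_n(E_n)\to0$, $P_h$-almost surely.
\end{proposition}

Applied to a sample mean, the proposition gives weak consistency.

\begin{theorem}\label{weak}
Assume (A1) and (A2), and let $h$ be a copula density of finite entropy. Then
$\Pi_n(b\in\mathcal{N})\to1$, $P_h$-almost surely, for every weak neighborhood
$\mathcal{N}$ of $h$.
\end{theorem}

Applied to a histogram, it gives the main result.

\begin{theorem}\label{strong}
Assume (A1) and (A2), and suppose that, for some $c>0$ and all large $l$,
\begin{equation}\label{tail}
\Pi\big(\max\nolimits_jk_j\ge l\big)\le\exp(-c\,l^{d/2}).
\end{equation}
Let $h$ be a copula density of finite entropy. Then, for every $\epsilon>0$,
$$
\Pi_n\big(\mathcal{H}(h,b)<\epsilon\big)\longrightarrow1,
\qquad P_h\mbox{-almost surely}.
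$$
\end{theorem}

Theorems \ref{support}--\ref{strong} contain Theorems 5--8 of KWJ. To see this,
three points need to be checked.

First, Theorems 6--8 of KWJ concern the class $\widetilde{\mathcal{C}}_d$ of
copulas that admit a positive density of finite entropy which exceeds $1$ within a
fixed distance of every point where it exceeds some constant $B$. We keep only
finite entropy. Their neighborhoods are taken inside $\widetilde{\mathcal{C}}_d$,
but this changes no probability. Indeed, every $b_W$ is bounded and is positive on
the open cube, so its copula belongs to $\widetilde{\mathcal{C}}_d$.

Second, their Theorem 8 takes $k_1=\cdots=k_d=k$ and assumes
$\Pi(k\ge l)<\rho^{\,l^d+a}$ for large $l$, with $0<\rho<1$ and $a>0$. This
implies (\ref{tail}) with $c=\log(1/\rho)$.

Third, (A2) is stated in their Theorems 5--7 and is not repeated in Theorem 8, but
it must be understood there too. If the degree is bounded, then $b$ lies in a
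finite-dimensional space of polynomials, which is at positive $L_1$ distance from
any nonpolynomial $h$. Likewise, continuity of the marginals is needed for the
copula to be identified.

\section{Concluding remarks}\label{sec4}

The marginal constraints are usually seen as the difficulty in nonparametric
copula models. Here they help, since they remove the weights from the derivative
bound behind Proposition~\ref{bias}. The resulting exponent $d/2$ has a practical
consequence. For $d=2$, condition (\ref{tail}) allows geometric and Poisson priors
on the degree, which a bound of order $\exp(-cl^2)$ excludes.

Like those of KWJ, our consistency theorems assume known marginals and give no
contraction rate. Finite entropy is necessary for Kullback--Leibler support, but
we do not claim that it, or condition (\ref{tail}), is necessary for consistency.

\section*{Appendix 1: Proof of Proposition \ref{approx}}

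Both operators are linear contractions of $L_1$, and Lipschitz functions are dense
in $L_1$. We may therefore assume that $g$ is Lipschitz, in which case
$A_mg\to g$ uniformly. By (\ref{binom}), $T_{\bk}g(\bz)=\E g(Y)$, where
$Y_j=(S_j+V_j)/k_j$ and the variables $S_j\sim\mathrm{Binomial}(k_j-1,z_j)$ and
$V_j\sim\mathrm{Uniform}(0,1)$ are independent. Moreover,
$$
\E|Y_j-z_j|\le\frac{\E|S_j-(k_j-1)z_j|+\E|V_j-z_j|}{k_j}\le\frac{2}{\sqrt{k_j}}.
$$
Hence $T_{\bk}g\to g$ uniformly. \qed

\section*{Appendix 2: Proof of Proposition \ref{bias}}

Write $b=b_W$. For $0<t<1$,
$$
\beta_{r,k}'(t)=\beta_{r,k}(t)\,\frac{r-1-(k-1)t}{t(1-t)}.
$$
The marginal constraints and (\ref{binom}), with
$S\sim\mathrm{Binomial}(k_j-1,t)$, give
$$
\|\partial_jb\|_1
\le\sum_{\bnu}W_{\bnu}\|\beta_{\nu_j,k_j}'\|_1
=\frac1{k_j}\sum_{r=1}^{k_j}\|\beta_{r,k_j}'\|_1
=\int_0^1\frac{\E|S-(k_j-1)t|}{t(1-t)}\,dt
\le\pi\sqrt{k_j},
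$$
because $\int_0^1\{t(1-t)\}^{-1/2}dt=\pi$.

On an interval $J$, a smooth function $\varphi$ differs from its average by at
most $\int_J|\varphi'|$. Thus, if $A^{(j)}$ averages over the intervals of length
$1/m$ in the $j$th coordinate only, then
$\|b-A^{(j)}b\|_1\le\|\partial_jb\|_1/m$. Since $A_m=A^{(1)}\cdots A^{(d)}$ and
each factor is a contraction of $L_1$, telescoping gives
$\|b-A_mb\|_1\le\sum_j\|b-A^{(j)}b\|_1\le(\pi/m)\sum_j\sqrt{k_j}$. \qed

\section*{Appendix 3: Proofs of Proposition \ref{minorant} and
Theorem \ref{support}}

\begin{proof}[Proof of Proposition \ref{minorant}]
For $0<\delta<1$ and a degree $\bk$ with $p(\bk)>0$, set
$$
q=(1-\delta)(T_{\bk}h+\delta)=(1-\delta)\sum_{\bnu}w_{\bnu}\beta_{\bnu},
\qquad w_{\bnu}=\int_{Q_{\bnu}}(h+\delta)>0.
$$
The set of $W\in\mathcal{W}_{\bk}$ with $W_{\bnu}>(1-\delta)w_{\bnu}$ for all
$\bnu$ is relatively open. It contains $w/(1+\delta)$, because
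$(h+\delta)/(1+\delta)$ is a copula density and $1/(1+\delta)>1-\delta$. On this
set $b_W\ge q$, so $\Pi(b\ge q)>0$ by (A1).

By (A2) and Proposition~\ref{approx}, there is a sequence of degrees with
$p(\bk)>0$ along which $T_{\bk}h\to h$ in $L_1$ and almost everywhere. Along this
sequence, $\limsup\|h-q\|_1\le2\delta$. If $h$ has finite entropy, then also
$$
\int h\log\frac hq
\le\log\frac1{1-\delta}+\int h\log^+\frac{h}{T_{\bk}h+\delta}
\longrightarrow\log\frac1{1-\delta},
$$
since the last integrand tends to zero almost everywhere and is dominated by the
integrable function $h\log^+(h/\delta)$. Choose $\delta$ small, and then $\bk$ far
enough along the sequence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{support}]
On the event $b\ge q$,
$$
\mathcal{H}^2(h,b)\le\|h-b\|_1=2\int(h-b)^+\le2\|h-q\|_1,
\qquad
\mathcal{KL}(h\|b)\le\int h\log\frac hq.
$$
Proposition~\ref{minorant} therefore gives (i) and the sufficiency in (ii).
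Necessity follows from $\mathcal{KL}(h\|b)\ge\int h\log h-\log\|b\|_\infty$, since
every $b$ is bounded.
\end{proof}

\section*{Appendix 4: Proof of Proposition \ref{transfer}}

Write $\Pi_n(E_n)=N_n/D_n$, where
$$
N_n=\int 1_{E_n}\prod_{i=1}^n\frac{b(U_i)}{h(U_i)}\,d\Pi,
\qquad
D_n=\int\prod_{i=1}^n\frac{b(U_i)}{h(U_i)}\,d\Pi.
$$
Under $P_h$, Tonelli's theorem gives $\E N_n\le\mathbb{P}(E_n)$ and $\E D_n\le1$.
Hence $\sum_ne^{an/2}N_n$ has finite mean, and $e^{an/2}N_n\to0$ almost surely.

Take $q$ from Proposition~\ref{minorant} with $\int h\log(h/q)<a/2$. By the strong
law of large numbers for the integrable variables $\log\{q(U_i)/h(U_i)\}$, almost
surely,
$$
D_n\ge\Pi(b\ge q)\prod_{i=1}^n\frac{q(U_i)}{h(U_i)}\ge e^{-an/2}
$$
for all large $n$. Thus $N_n/D_n\to0$. \qed

\section*{Appendix 5: Proofs of Theorems \ref{weak} and \ref{strong}}

Write $\bar f_n=n^{-1}\sum_{i=1}^nf(U_i)$. The inequality of \cite{hoeffding}
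states that, for every density $g$, measurable $f$ with $|f|\le1$, and
$\epsilon>0$,
\begin{equation}\label{hoeff}
P_g\Big(\bar f_n-\int fg>\epsilon\Big)\le e^{-n\epsilon^2/2}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{weak}]
Fix $\epsilon>0$ and a continuous $f$ with $|f|\le1$. By (\ref{hoeff}), applied to
$\pm f$ conditionally on $b$, the event $|\bar f_n-\int fb|>\epsilon$ has
$\mathbb{P}$-probability at most $2e^{-n\epsilon^2/2}$. Hence, $P_h$-almost
surely, its posterior probability tends to zero by Proposition~\ref{transfer},
while $\bar f_n\to\int fh$. It follows that
$\Pi_n(|\int f(b-h)|\le2\epsilon)\to1$. Every weak neighborhood of $h$ contains a
finite intersection of sets of this form.
\end{proof}

\begin{proof}[Proof of Theorem \ref{strong}]
Fix $\epsilon>0$. For large $n$, set $m=\lfloor(n\epsilon^2/4)^{1/d}\rfloor$, and
let $\hat h_n$ be the histogram density of $U_1,\ldots,U_n$ on the grid of mesh
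$1/m$. For any density $g$, the distance $\|\hat h_n-A_mg\|_1$ is the maximum of
$\bar f_n-\int fg$ over the $2^{m^d}$ functions $f$ that are constant and equal to
$\pm1$ on each cell. By (\ref{hoeff}),
\begin{equation}\label{hist}
P_g\big(\|\hat h_n-A_mg\|_1>\epsilon\big)\le2^{m^d}e^{-n\epsilon^2/2}
\le e^{-n\epsilon^2/4}.
\end{equation}
The first bound is the Bretagnolle--Huber--Carol inequality
\citep[see][Appendix A.6]{vw}. We use (\ref{hist}) twice.

Take $g=h$. The Borel--Cantelli lemma and Proposition~\ref{approx} show that,
$P_h$-almost surely, $\|\hat h_n-h\|_1\le2\epsilon$ for all large $n$.

Now take $g=b$ and integrate over the prior. By Proposition~\ref{bias},
$\|b-A_mb\|_1\le\epsilon$ unless $\max_jk_j>\{\epsilon m/(\pi d)\}^2$. Therefore
(\ref{tail}) gives, for large $n$,
$$
\mathbb{P}\big(\|\hat h_n-b\|_1>2\epsilon\big)
\le e^{-n\epsilon^2/4}
+\exp\Big\{-c\Big(\frac{\epsilon}{\pi d}\Big)^{d}m^d\Big\}.
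$$
This is exponentially small in $n$, because $m^d/n\to\epsilon^2/4$. By
Proposition~\ref{transfer}, $\Pi_n(\|\hat h_n-b\|_1>2\epsilon)\to0$, $P_h$-almost
surely.

The triangle inequality yields $\Pi_n(\|b-h\|_1>4\epsilon)\to0$, $P_h$-almost
surely. Since $\mathcal{H}^2(h,b)\le\|b-h\|_1$ and $\epsilon$ is arbitrary, the
theorem follows.
\end{proof}

\end{document}
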